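# On the Limits of Approximate Symmetry of Kullback-Leibler Divergence in Affine Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu, Chen, Wang and Li bounded the reverse Kullback-Leibler (KL) divergence between two Gaussians by a function of the forward divergence. Their bound is independent of the dimension $n$, but it grows exponentially. We determine how far it can be improved by replacing the Gaussians with the affine images of another base density. First, for every base density whose KL divergence is bounded on compact parameter sets, the worst-case ratio of reverse to forward divergence is at least $n$. The multivariate Cauchy family attains exactly $n$. Second, a convex function $\varphi$ with $\varphi(0)=0$ and $\varphi(\varepsilon)>\varepsilon$ for $\varepsilon>0$ is a valid bound for some such family in every dimension if and only if $\varphi(\varepsilon)/\varepsilon\to\infty$. The families we construct are elliptical, with discontinuous densities. They also satisfy the triangle inequality along chains of any length, with a constant arbitrarily close to $1$. Third, among radially nonincreasing base densities, the dimension-free Gaussian bound is optimal up to a factor $e+o(1)$ as $\varepsilon\to\infty$.

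## 1 Introduction

The KL divergence between probability densities $p$ and $q$ is
$$KL(p\|q)=\int p(x)\log\frac{p(x)}{q(x)}\,dx .$$
In general it gives no control over $KL(q\|p)$, and it obeys no triangle inequality. Within a parametric family, weak forms of both properties may survive.

Zhang et al. [1] established such forms for multivariate Gaussians. They proved that $KL(P\|Q)\le\varepsilon$ implies the sharp bound
$$KL(Q\|P)\le S(\varepsilon):=\frac12\Big(\frac1w+\log w-1\Big),\qquad w-\log w=1+2\varepsilon,\quad 0<w\le1 .\tag{1}$$
They also proved a relaxed triangle inequality, whose sharp form was later found by Xiao et al. [2]. None of these bounds depends on the dimension. However, $S(\varepsilon)\sim e^{1+2\varepsilon}/2$ as $\varepsilon\to\infty$.

Since (1) is sharp, an improvement requires another family. The proof in [1] begins by standardizing one distribution with an affine map, and the application in [1] uses the Gaussian as the prior of a flow-based model. It is therefore natural to keep affine invariance and change the base density. On the line this works perfectly, because KL divergence between Cauchy distributions is symmetric [3]. For bivariate Cauchy distributions it is not [4].

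We study three research problems.

1. Can some base density give a linear bound $KL(Q\|P)\le C\cdot KL(P\|Q)$ with $C$ independent of $n$? If not, what is the least possible $C$?
2. Which functions can take the place of $S$ in all dimensions, and how good a triangle inequality can accompany them?
3. How much can be gained if the base density stays spherical and unimodal?

We call a base density *regular* if KL divergence is bounded on compact sets of affine parameters (Definition 1).

**Contributions.**

1. For every regular density on $\mathbb R^n$ we prove $C\ge n$, even when an additive constant is allowed (Theorem 1). No smoothness, symmetry, moment or entropy condition is imposed. The Cauchy density gives $C=n$ (Theorem 2).
2. For radially nonincreasing densities, every dimension-free bound is at least $(e^{2\varepsilon}-1)/2-\varepsilon$. For Gaussian scale mixtures it is at least $S(\varepsilon)$ (Theorem 3).
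3. We construct regular, discontinuous, spherical densities that achieve the bound $\varepsilon+\psi(\varepsilon)$ for any positive, nondecreasing, superlinear $\psi$. Their families satisfy the triangle inequality with constant $1+\eta$, for any prescribed $\eta>0$ (Theorem 4).
4. Consequently, a convex bound that vanishes at $0$ and otherwise lies strictly above the diagonal is attainable by regular densities exactly when it is superlinear (Corollary 1).

Section 2 fixes notation. Section 3 proves the lower bounds, and Section 4 gives the construction. Sections 5 and 6 discuss applications and related work, and Section 7 concludes. Three lemmas are proved in the appendices.

## 2 Lemmas and Notations

Let $G$ be the group of invertible affine maps $gx=Ax+b$ of $\mathbb R^n$, and let $O(n)\subset G$ be the orthogonal group. We use one symbol for a density and its measure. If $X\sim\rho$, then $g\rho$ denotes the law of $gX$. The *affine family* of $\rho$ is $\mathcal F(\rho)=\{g\rho:g\in G\}$.

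Put $D(g)=KL(g\rho\|\rho)$ and $V=-\log\rho$. A change of variables gives
$$KL(g_1\rho\|g_2\rho)=D(g_2^{-1}g_1),\qquad D(g)=\mathbb E\,[V(gX)-V(X)]-\log|\det A| .\tag{2}$$
Reversing a divergence therefore replaces $g$ by $g^{-1}$.

**Definition 1.** A density $\rho$ is *regular* if $D$ is bounded on every compact subset of $G$.

By (2), it suffices that $|V(x)|\le c(1+|x|)^p$ and $\mathbb E|X|^p<\infty$ for some $c,p>0$. This covers Gaussians, finite Gaussian mixtures, Student densities, and products of Laplace or logistic densities.

**Definition 2.** A nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ is a *modulus* for $\rho$ if, for $P,Q\in\mathcal F(\rho)$, $KL(P\|Q)\le\varepsilon$ implies $KL(Q\|P)\le\varphi(\varepsilon)$. It is *attainable* if, for every $n$, it is a modulus for some regular density on $\mathbb R^n$.

Thus (1) says that $S$ is attainable.

We also use the classical projective description of the Cauchy family [5], [6]. Set
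$$N=n+1,\qquad \hat x=\begin{pmatrix}x\\1\end{pmatrix},\qquad \hat g=\begin{pmatrix}A&b\\0&1\end{pmatrix}.$$
The standard Cauchy density is $\nu(x)\propto|\hat x|^{-N}$. Under $\nu$, the vector $\hat x/|\hat x|$ is distributed, up to sign, as a uniform unit vector $\vartheta\in\mathbb R^N$. With $\|\cdot\|$ the operator norm, define
$$u_g(x)=\log\frac{(g\nu)(gx)}{\nu(gx)}=N\log\frac{|\hat g\hat x|}{|\hat x|}-\log|\det\hat g|,\tag{3}$$
$$\ell(g)=N\log\|\hat g\|-\log|\det\hat g|,\qquad r(g)=\ell(g)+\ell(g^{-1}).$$

**Lemma 1.** The following hold for all $g,g'\in G$.

(a) $\ell(g)\ge0$, $\ell(gg')\le\ell(g)+\ell(g')$ and $\ell(g^{-1})\le n\,\ell(g)$. In particular, $r\le N\ell$.

(b) $-\ell(g^{-1})\le u_g\le\ell(g)$.

(c) $\int(\ell(g)-u_g)\,d\nu\le c_n:=N\,\mathbb E\log(1/|\vartheta_1|)<\infty$.

(d) The function $r$ is continuous, its sublevel sets are compact, and $\{r=0\}=O(n)$.

The proof is in Appendix A.

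**Table 1. Notations.**

| Symbol | Meaning |
|---|---|
| $\mathcal F(\rho)$ | affine images of $\rho$ |
| $D(g)$ | $KL(g\rho\Vert\rho)$ |
| $S$ | Gaussian modulus (1) |
| $\nu$ | standard Cauchy density on $\mathbb R^n$ |
| $\theta$, $\vartheta$ | uniform unit vectors in $\mathbb R^n$, $\mathbb R^N$ |
| $\ell(g)$, $r(g)$ | one-sided and symmetrized size of $g$ |

## 3 Bounds of Forward and Reverse KL Divergence in Affine Families

### 3.1 A Lower Bound for Every Regular Base Density

**Theorem 1.** Let $\rho$ be a regular density on $\mathbb R^n$, and let $C,C'>0$. If
$$KL(Q\|P)\le C\cdot KL(P\|Q)+C'\qquad\text{for all }P,Q\in\mathcal F(\rho),\tag{4}$$
then $C\ge n$.

**Overview of proof of Theorem 1.** We have no pointwise information about $\rho$, so we apply (4) to random affine maps.

1. *Averaging.* An exact identity expresses the average divergence of any stretch through average divergences of isotropic scalings.
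2. *Isotropic scaling.* Shrinking all directions by $e^{-t}$ costs at least about $nt$. By (4), expanding them by $e^t$ costs at least about $nt/C$.
3. *Scaling one direction.* Expanding one direction then costs at least about $nt/C+(n-1)t$. Shrinking it costs at most $t$ plus a term depending on $\rho$.
4. *Removing the unknown term.* Along a suitable sequence of scales, this term is negligible relative to the cost of expansion. Hence $n/C+n-1\le C$.

Let $U,U'$ be Haar distributed on $O(n)$, and let $b$ be uniform in the unit ball. Take $U,U',b,\theta,X$ independent. For invertible $A$, define
$$\Phi_1(A)=\mathbb E\,D\big(x\mapsto UAU'(x-b)\big),\qquad \Phi_2(A)=\mathbb E\,D\big(x\mapsto b+UAU'x\big).$$
For regular $\rho$, both functions are nonnegative and locally bounded.

**Lemma 2.** If $\rho$ is regular, then for $i=1,2$,
$$\Phi_i(A)=\mathbb E\,\Phi_i(|A\theta|I)+n\,\mathbb E\log|A\theta|-\log|\det A| .$$

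*Proof.* A log-likelihood ratio $L=\log(p/q)$ satisfies $\mathbb E_p|L|\le KL(p\|q)+2$. By regularity, Fubini's theorem therefore applies when (2) is averaged over a compactly supported random $g$. The average of $D(g)+\log|\det\hat g|$ is thus $\mathbb E[V(gX)-V(X)]$, which depends only on the joint law of $(X,gX)$.

For fixed $z$, the vectors $UAU'z$ and $|A\theta|\,UU'z$ have the same law. Both are rotation invariant, and both norms are distributed as $|A\theta||z|$. Condition on $(X,b)$, and take $z=X-b$ for $i=1$ or $z=X$ for $i=2$. Replacing $A$ by $|A\theta|I$ then leaves the law of $(X,gX)$ unchanged. The new determinant is $|A\theta|^n$, and the identity follows. $\square$

**Lemma 3.** If $\rho$ is regular, then $h(s):=\Phi_2(e^{-s}I)$ satisfies $\liminf_{s\to\infty}h(s)/s\ge n$.

*Proof.* Fix $R>0$ and put $p=\Pr(|X|\le R)$. Let $K_b$ be the ball with center $b$ and radius $Re^{-s}$. For $gx=b+e^{-s}UU'x$ we have $(g\rho)(K_b)=p$, so data processing gives
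$$D(g)\ge p\log\frac1{\rho(K_b)}-\log2 .$$
Since $b$ is uniform in the unit ball,
$$\mathbb E\,\rho(K_b)=\Pr(|X-b|\le Re^{-s})\le(Re^{-s})^n.$$
Jensen's inequality yields $h(s)\ge pn(s-\log R)-\log2$. Divide by $s$, let $s\to\infty$, and then let $R\to\infty$. $\square$

For $t>0$, put $A_t=\operatorname{diag}(e^t,1,\dots,1)$ and
$$\xi_t=\log|A_t\theta|,\qquad \zeta_t=-\log|A_t^{-1}\theta| .$$
Both variables lie in $[0,t]$, and $\xi_t\ge t+\log|\theta_1|$. The next lemma needs no growth condition, which allows $\rho$ to have irregular tails.

**Lemma 4.** Let $n\ge2$, and let $h:[0,\infty)\to[0,\infty)$ be measurable and locally bounded. If $m(t):=\mathbb E\,h(\xi_t)\to\infty$, then
$$\liminf_{t\to\infty}\frac{\mathbb E\,h(\zeta_t)}{m(t)}=0 .$$

The proof is in Appendix B.

**Main Proof of Theorem 1.** Hypothesis (4) says that $D(g^{-1})\le CD(g)+C'$ for all $g$. If $C<1$, applying it twice shows that $D$ is bounded, contrary to Lemma 3. This settles $n=1$, so assume $n\ge2$.

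The inverse of the random map defining $\Phi_1(A)$ has the law of the map defining $\Phi_2(A^{-1})$. Averaging (4) gives
$$h(s)\le C\,\Phi_1(e^sI)+C',\qquad \Phi_1(A_t)\le C\,\Phi_2(A_t^{-1})+C' .\tag{5}$$
Write $m(t)=\mathbb E\,h(\xi_t)$. Lemma 2 and the first inequality in (5) imply
$$\Phi_1(A_t)=\mathbb E\,\Phi_1(e^{\xi_t}I)+n\,\mathbb E\xi_t-t\ \ge\ \frac{m(t)-C'}{C}+(n-1)t+n\,\mathbb E\log|\theta_1| .$$
Lemma 2 also gives
$$\Phi_2(A_t^{-1})=\mathbb E\,h(\zeta_t)-n\,\mathbb E\zeta_t+t\ \le\ \mathbb E\,h(\zeta_t)+t .$$
Substituting both estimates into the second inequality in (5), we obtain
$$\frac{m(t)}{C}-C\,\mathbb E\,h(\zeta_t)\le(C-n+1)\,t+O(1).\tag{6}$$

Almost surely $\xi_t/t\to1$. Lemma 3 and Fatou's lemma therefore give $\liminf m(t)/t\ge n$. By Lemma 4, there is a sequence $t\to\infty$ along which the left side of (6) equals $(1/C-o(1))\,m(t)$. Dividing by $t$ along this sequence yields $n/C\le C-n+1$. This is $(C-n)(C+1)\ge0$, so $C\ge n$. $\square$

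**Remark 1.** The theorem applies to any class of distributions that is closed under $G$ and has one regular member. Rotations matter: the images of a product of Cauchy densities under coordinatewise location and scale changes have symmetric KL divergence in every dimension, by [3] and additivity.

### 3.2 The Cauchy Family Attains the Lower Bound

**Theorem 2.** For all $P,Q\in\mathcal F(\nu)$, we have $KL(Q\|P)\le n\cdot KL(P\|Q)$. Consequently,
$$\min_{\rho\text{ regular on }\mathbb R^n}\ \ \sup_{P\ne Q\in\mathcal F(\rho)}\frac{KL(Q\|P)}{KL(P\|Q)}=n .$$

*Proof.* Let $\Sigma=\hat g^\top\hat g/|\det\hat g|^{2/N}$, so that $\det\Sigma=1$. The corresponding matrix for $g^{-1}$ has the same eigenvalues as $\Sigma^{-1}$. By (3) and the rotation invariance of $\vartheta$,
$$D(g)=\frac N2\,\mathbb E\log\vartheta^\top\Sigma\vartheta,\qquad D(g^{-1})=\frac N2\,\mathbb E\log\vartheta^\top\Sigma^{-1}\vartheta .$$
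Put $\Gamma=W^\top\Sigma W$, with $W$ Haar distributed on $O(N)$. By Cramer's rule and Hadamard's inequality,
$$(\Gamma^{-1})_{NN}=\det(\Gamma_{ij})_{i,j\le n}\le\prod_{i=1}^n\Gamma_{ii}.$$
Every column of $W$ is distributed as $\vartheta$. Taking logarithms and expectations gives $D(g^{-1})\le nD(g)$.

Finally, $\nu$ is regular because $D\le\ell$. Theorem 1 supplies the matching lower bound. $\square$

### 3.3 Unimodal Spherical Base Densities

For bell-shaped densities, a dimension-free modulus must grow exponentially. Regularity is not needed here.

**Theorem 3.** Suppose that, for infinitely many $n$, $\varphi$ is a modulus for a density $\rho_n$ on $\mathbb R^n$.

(a) If each $\rho_n(x)$ is a nonincreasing function of $|x|$, then $\varphi(\varepsilon)\ge\frac12(e^{2\varepsilon}-1)-\varepsilon$ for all $\varepsilon>0$.

(b) If each $\rho_n$ is a mixture of the densities $\mathcal N(0,\sigma^2I)$ over $\sigma>0$, then $\varphi(\varepsilon)\ge S(\varepsilon)$ for all $\varepsilon>0$.

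*Proof.* Let $A=\operatorname{diag}(\sqrt\lambda,1,\dots,1)$ with $\lambda>1$. For a spherical density, $X/|X|$ is uniform. The direction of $AX$ has the angular Gaussian density $v\mapsto|A^{-1}v|^{-n}/\det A$ relative to the uniform measure [6]. Data processing gives
$$D(A)\ge\frac n2\,\mathbb E\log\big(1+(\lambda-1)\theta_1^2\big)-\frac12\log\lambda\ \ge\ \frac12(\lambda-1-\log\lambda)-\frac{3(\lambda-1)^2}{4n}.\tag{7}$$
The last step uses $\log(1+z)\ge z-z^2/2$ for $z\ge0$, $\mathbb E\theta_1^2=1/n$ and $\mathbb E\theta_1^4\le3/n^2$.

In case (a), $V(A^{-1}X)\le V(X)$, so (2) gives $D(A^{-1})\le\frac12\log\lambda$. Take $\lambda=e^{2\varepsilon}$.

In case (b), joint convexity of KL divergence gives $D(A^{-1})\le\frac12(\lambda^{-1}-1+\log\lambda)$. Take $\lambda=1/w$, with $w$ as in (1).

In both cases $D(A^{-1})\le\varepsilon$, so $D(A)\le\varphi(\varepsilon)$. Let $n\to\infty$ in (7). $\square$

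**Remark 2.** The ratio of $S(\varepsilon)$ to the bound in (a) tends to $e$ as $\varepsilon\to\infty$. In particular, radially nonincreasing densities cannot improve the exponent $2\varepsilon$.

## 4 Near Symmetry and a Relaxed Triangle Inequality

Without unimodality, both the symmetry bound and the triangle inequality of [1] can be improved greatly, by the same family.

**Theorem 4.** Let $n\ge1$ and $\eta>0$. Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing and positive on $(0,\infty)$, with $\psi(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\to\infty$. There is a regular, spherically symmetric density $\rho$ on $\mathbb R^n$, with $\rho/\nu$ taking two values, such that the following hold throughout $\mathcal F(\rho)$.

(a) $KL(Q\|P)\le KL(P\|Q)+\psi\big(KL(P\|Q)\big)$.

(b) $KL(Q\|P)\le(1+\eta)\,n\cdot KL(P\|Q)$.

(c) $KL(P_0\|P_k)\le(1+\eta)\sum_{i=1}^kKL(P_{i-1}\|P_i)$ for every $k\ge1$.

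**Overview of proof of Theorem 4.** We multiply the Cauchy density by a large constant on a union $E$ of thin spherical shells. The shells are arranged so that every map outside $O(n)$ carries a quantifiable part of $E$ off $E$. The divergence $D$ is then close to the sum of $\ell$ and a multiple of total variation distance. Both terms are subadditive. The second is symmetric, and it dominates near $O(n)$.

Fix a Borel set $E$ with $\nu(E)>0$ and a number $\beta>0$. Define
$$\rho=Z^{-1}e^{\beta\mathbf 1_E}\,\nu,\qquad Z=\nu(E^c)+e^\beta\nu(E).\tag{8}$$
Since $e^\beta\nu(E)\le Z\le e^\beta$, we have
$$\rho\le\frac{\nu}{\nu(E)},\qquad \rho\ge\nu\ \text{ on }E,\qquad \rho(E^c)\le\frac{e^{-\beta}}{\nu(E)} .\tag{9}$$
Put
$$\tau(g)=\frac12\int|g\rho-\rho|,\qquad y(g)=\rho(E)-\rho(g^{-1}E),\qquad \Lambda(g)=\ell(g)+\beta\tau(g).$$
Total variation distance is a $G$-invariant metric. Hence $\tau$ is subadditive and $\tau(g^{-1})=\tau(g)$. With Lemma 1(a), this gives
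$$\Lambda(gg')\le\Lambda(g)+\Lambda(g'),\qquad \Lambda(g^{-1})\le\min\{n\Lambda(g),\ \Lambda(g)+r(g)\}.\tag{10}$$

**Lemma 5.** For the density (8) and every $g\in G$,
$$0\le\tau-y\le2\min\{r,1\},\qquad 0\le\Lambda-D\le\min\Big\{r,\frac{c_n}{\nu(E)}\Big\}+\beta(\tau-y),$$
where all functions are evaluated at $g$.

*Proof.* Write $\rho'=g\rho$. At $z=gx$,
$$\log\frac{\rho'(z)}{\rho(z)}=u_g(x)+\beta\big(\mathbf 1_E(x)-\mathbf 1_E(z)\big).\tag{11}$$
By Lemma 1(b), $|u_g|\le r$. Thus $\rho\ge e^{-r}\rho'$ on $E$, and $\rho'\ge e^{-r}\rho$ on $E^c$. Since $\tau=\int(\rho-\rho')_+$ and $y=\int_E(\rho-\rho')$,
$$0\le\tau-y=\int_E(\rho'-\rho)_++\int_{E^c}(\rho-\rho')_+\le2(1-e^{-r})\le2\min\{r,1\}.$$

Integrating (11) over $x\sim\rho$ gives $D=\int u_g\,d\rho+\beta y$. Therefore
$$\Lambda-D=\int(\ell-u_g)\,d\rho+\beta(\tau-y).$$
The integrand lies in $[0,r]$ by Lemma 1(b). The integral is at most $c_n/\nu(E)$ by (9) and Lemma 1(c). $\square$

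**Lemma 6.** Let $0<\alpha<1$, let $B=\{a\le|x|\le a'\}$ with $0<a<a'\le1$, and let $K\subset G\setminus O(n)$ be compact. There is an $O(n)$-invariant Borel set $F\subset B$ with
$$\nu(F)\ge\frac\alpha2\,\nu(B),\qquad \nu(F\cap g^{-1}F)\le2\alpha^2\nu(B)\quad\text{for all }g\in K .$$

The proof is in Appendix C.

**Main Proof of Theorem 4.**

**Step 1: Construction.** Choose $0<\alpha\le1/44$ with $(1-22\alpha)^{-1}\le1+\eta$. Put
$$B_0=\{1/2\le|x|\le1\},\qquad v_0=\nu(B_0),\qquad M=\frac2{\alpha v_0}.$$
Choose $\beta\ge2$ so large that
$$Mc_n\le\alpha\beta,\qquad Me^{-\beta}\le\alpha,\qquad \psi(\varepsilon)\ge2n\varepsilon\ \text{ for all }\varepsilon\ge\beta/4 .\tag{12}$$
Set $R=N\beta/\alpha$. For $k\ge1$, choose a closed centered annulus $B_k\subset\{4^{-k}/2\le|x|\le4^{-k}\}$ with measure $v_k=\nu(B_k)>0$. Make these annuli so thin that
$$\sum_{k\ge1}v_k\le\alpha^2e^{-R}v_0 .\tag{13}$$

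Put $\tau_k=\alpha v_k/8$. Choose $1\ge\delta_1>\delta_2>\cdots\to0$ such that, for each $k\ge1$,
$$3\delta_k\le\alpha\tau_k,\qquad 4\beta\delta_k\le\psi(\tau_k),\tag{14}$$
and such that $gB_k$ meets no $B_j$ with $j\ne k$ whenever $r(g)\le\delta_k$. The last requirement can be met because $B_k$ has positive distance from the union of the other annuli, and the compact sets $\{r\le\delta\}$ decrease to $O(n)$.

Define the compact sets
$$K_0=\{\delta_1\le r\le R\},\qquad K_k=\{\delta_{k+1}\le r\le\delta_k\}\quad(k\ge1).$$
For each $k\ge0$, let $F_k$ be the set supplied by Lemma 6 for $(\alpha,B_k,K_k)$. Put $E=\bigcup_{k\ge0}F_k$, and define $\rho$ by (8).

Then $\nu(E)\ge1/M$, and $\rho$ is spherically symmetric. It is regular because $D\le\Lambda\le\ell+\beta$.

**Step 2: Estimates.** We show that every $g\in G$ satisfies
$$(1-22\alpha)\Lambda(g)\le D(g)\le\Lambda(g),\tag{15}$$
$$D(g^{-1})\le D(g)+\psi(D(g)).\tag{16}$$
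The upper bound in (15) is part of Lemma 5. If $r(g)=0$, then $g\rho=\rho$ and $\Lambda(g)=0$, so both claims hold. Three cases remain.

*Case 1: $r(g)>R$.* Here $\Lambda\ge\ell\ge r/N>\beta/\alpha$. By Lemma 5 and (12),
$$\Lambda-D\le Mc_n+2\beta\le3\beta\le3\alpha\Lambda .$$

*Case 2: $g\in K_0$.* Let $E'=E\setminus F_0$. Lemma 1(b) gives $\nu(g^{-1}E')\le e^R\nu(E')$. By Lemma 6 and (13),
$$\nu(E\cap g^{-1}E)\le\nu(F_0\cap g^{-1}F_0)+\nu(E')+\nu(g^{-1}E')\le4\alpha^2v_0 .$$
By (9) and (12), $\rho(E^c)\le\alpha$ and
$$\rho(g^{-1}E)\le\rho(E^c)+4M\alpha^2v_0\le9\alpha.$$
Thus $1-10\alpha\le y\le\tau\le1$, and in particular $\Lambda\ge\beta/2$. Lemma 5 now gives
$$\Lambda-D\le11\alpha\beta\le22\alpha\Lambda.$$

This proves (15) in Cases 1 and 2. In both cases $D(g)\ge\Lambda(g)/2\ge\beta/4$. By (10) and (12),
$$D(g^{-1})\le n\Lambda(g)\le2nD(g)\le\psi(D(g)),$$
so (16) holds as well.

*Case 3: $g\in K_k$ for some $k\ge1$.* Let $H=F_k\setminus g^{-1}F_k$. Lemma 6 gives
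$$\nu(H)\ge(\alpha/2-2\alpha^2)v_k\ge2\tau_k.$$
If $x\in H$, then $x\in E$. Also $gx\notin E$, because $gB_k$ meets no other annulus. By (11), $g\rho\ge e^{\beta-1}\rho\ge2\rho$ on $gH$. Using (9), we get
$$\tau\ge\int_{gH}(g\rho-\rho)\ge\tfrac12\rho(H)\ge\tfrac12\nu(H)\ge\tau_k .$$
Lemma 5 and (14) yield
$$\Lambda-D\le(1+2\beta)\delta_k\le3\beta\delta_k\le\alpha\beta\tau_k\le\alpha\Lambda.$$
This proves (15), and it shows that $D(g)\ge\beta\tau_k/2\ge\tau_k$. Finally, (10) and (14) give
$$D(g^{-1})\le\Lambda(g)+\delta_k\le D(g)+4\beta\delta_k\le D(g)+\psi(\tau_k)\le D(g)+\psi(D(g)).$$

**Step 3: Conclusion.** Part (a) is (16). Part (b) follows from (10) and (15). For (c), write $P_i=g_i\rho$ and $f_i=g_i^{-1}g_{i-1}$. By (2), (10) and (15),
$$KL(P_0\|P_k)=D(f_k\cdots f_1)\le\sum_{i=1}^k\Lambda(f_i)\le(1+\eta)\sum_{i=1}^kKL(P_{i-1}\|P_i).\qquad\square$$

**Corollary 1.** Let $\varphi:[0,\infty)\to[0,\infty)$ be convex, with $\varphi(0)=0$ and $\varphi(\varepsilon)>\varepsilon$ for $\varepsilon>0$. Then $\varphi$ is attainable if and only if $\varphi(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\to\infty$.

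*Proof.* The ratio $\varphi(\varepsilon)/\varepsilon$ is nondecreasing. If it is bounded by $C$, Theorem 1 excludes every dimension $n>C$. Otherwise, $\psi(\varepsilon)=\varphi(\varepsilon)-\varepsilon$ satisfies the hypotheses of Theorem 4. $\square$

**Remark 3.** For example, $\varepsilon+\varepsilon\log(1+\varepsilon)$ is attainable, and it is smaller than $S(\varepsilon)$ at every $\varepsilon>0$. To see this, put $u=-\log w$ in (1). Then $2\varepsilon=e^{-u}+u-1\le u^2/2$, so
$$S(\varepsilon)-\varepsilon=\sinh u-u\ge\tfrac43\varepsilon^{3/2}>\varepsilon\log(1+\varepsilon).$$
The same identities give $S(\varepsilon)=\varepsilon+\frac43\varepsilon^{3/2}+O(\varepsilon^2)$ as $\varepsilon\to0$. The coefficient $2$ in [1, Theorem 2] is thus a valid upper bound, but it is not the exact coefficient.

**Remark 4.** Part (c) requires nonsmooth behavior of the divergence. Suppose that translation by $tv$ has divergence $(J+o(1))t^2$ as $t\to0$, with $0<J<\infty$. Two equal small translations then force the constant in (c) to be at least $2$.

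## 5 Applications

### 5.1 Priors of Flow-Based Models

In [1], approximate symmetry is applied in the latent space of a flow after approximating the latent distributions by Gaussians. One might seek a stronger guarantee by choosing another prior and using its affine images instead.

Theorem 1 shows that no regular prior gives a global linear guarantee with a constant below the latent dimension. Theorem 3 shows that spherical Student priors, and other Gaussian scale mixtures, give no dimension-free improvement on (1).

### 5.2 Multi-Step Guarantees

The triangle inequality of [1] was used in [7] to control successive policy updates. For Gaussians, the accumulated divergence can be exponential in the number of updates. If $P_i=\mathcal N(0,\lambda^{-i})$ with $\lambda>1$, all consecutive divergences are equal, while
$$KL(P_0\|P_k)=\tfrac12(\lambda^k-1-k\log\lambda).$$

In the family of Theorem 4, $k$ updates of size $\varepsilon$ accumulate at most $(1+\eta)k\varepsilon$. Since the inequality is linear, it also survives averaging over a fixed distribution of states. Affine invariance therefore does not force exponential accumulation. We make no claim that these oscillating densities are practical to train.

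## 6 Related Work

The closest results for Gaussians are [1] and [2]. Xiao et al. [2] found the exact supremum in the Gaussian triangle inequality. For small divergences $\varepsilon_1,\varepsilon_2$, its leading term is $\varepsilon_1+\varepsilon_2+2\sqrt{\varepsilon_1\varepsilon_2}$. Both papers keep the base density fixed.

The closest result outside the Gaussian family is due to Nielsen and Okamura [4]. Following the formula of Chyzak and Nielsen [3], they proved that every $f$-divergence between univariate Cauchy distributions is symmetric. They also showed that KL symmetry fails for the bivariate Cauchy family. Theorem 1 extends this failure to every regular base density in every dimension $n\ge2$, and Theorem 2 shows that its quantitative form is exact. We know of no earlier lower bound that is uniform over base densities.

Several of our tools are standard. The reduction (2) to one group element appears in [8]. Averages of $KL(g\rho\|\rho)$ over random group elements go back to Furstenberg's entropy [9]. Lemma 3 is a Fano-type argument. The projective and angular descriptions of Cauchy distributions are in [5], [6], and Lemma 6 uses an oscillatory integral estimate of Stein and Wainger [10].

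## 7 Conclusion

Among regular affine families on $\mathbb R^n$, the least possible worst-case ratio of reverse to forward KL divergence is exactly $n$. A dimension-free bound of the kind proved in [1] can therefore never be linear for such families. It must be exponential for radially nonincreasing base densities. For general regular densities, every superlinear convex bound that vanishes at $0$ and otherwise lies strictly above the diagonal is attainable.

Two questions are not settled here: which bounds smooth base densities can attain, and whether a regular family with $n\ge2$ can be exactly symmetric for all sufficiently small divergences.

## Appendix A: Proof of Lemma 1

Let $e^{s_1}\ge\dots\ge e^{s_N}$ be the singular values of $\hat g$.

(a) We have
$$\ell(g)=\sum_i(s_1-s_i)\ge s_1-s_N\ge0,\qquad \ell(g^{-1})=\sum_i(s_i-s_N)\le n(s_1-s_N).$$
Subadditivity holds because the operator norm is submultiplicative and the determinant is multiplicative.

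(b) Insert $e^{s_N}\le|\hat g\hat x|/|\hat x|\le e^{s_1}$ into (3).

(c) Let $v$ be a top right singular vector of $\hat g$. Then $|\hat g\vartheta|\ge\|\hat g\|\,|\langle v,\vartheta\rangle|$, and $\langle v,\vartheta\rangle$ has the law of $\vartheta_1$.

(d) We have $r(g)=N\log(\|\hat g\|\,\|\hat g^{-1}\|)$, which is continuous. Both norms are at least $1$, since both matrices have last row $(0,\dots,0,1)$. A bound on $r$ therefore bounds both norms, which gives compactness.

If $r(g)=0$, both norms equal $1$, so $\hat g$ is orthogonal. Its last column is then a unit vector, so $b=0$ and $A\in O(n)$. The converse is immediate. $\square$

## Appendix B: Proof of Lemma 4

The variable $z=\theta_1^2$ has density $\kappa_nz^{-1/2}(1-z)^{(n-3)/2}$ on $(0,1)$, where $\kappa_n$ is a normalizing constant. Moreover,
$$e^{2\xi_t}=1+(e^{2t}-1)z,\qquad e^{-2\zeta_t}=1-(1-e^{-2t})z.$$
By a change of variables, $\xi_t$ and $\zeta_t$ have the respective densities $e^{s-t}k_t(s)$ and $e^{-(n-1)s}k_t(s)$ on $(0,t)$, where
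$$k_t(s)=2\kappa_n(1-e^{-2s})^{-1/2}\,(1-e^{-2(t-s)})^{(n-3)/2}\,(1-e^{-2t})^{1-n/2}.$$
For $t\ge3$ and $1\le s\le t-1$, $k_t(s)$ lies between two positive constants depending only on $n$.

Suppose that the conclusion fails. Then $\mathbb E\,h(\zeta_t)\ge\gamma\,m(t)$ for some $\gamma>0$ and all large $t$. The ratio of the second density to the first is $e^{t-ns}$. Since $n\ge2$, for large $t$ we get
$$\mathbb E[h(\zeta_t);\,\zeta_t>t-2]\le e^{2n-(n-1)t}\,m(t)\le\frac\gamma2\,m(t).$$

Put $Y(u)=1+\int_1^uh(s)e^{-s}\,ds$. Below, $C_1,C_2,C_3$ are independent of $t$. As $h$ is bounded on $[0,1]$, for all large $t$,
$$m(t)\le\frac2\gamma\,\mathbb E[h(\zeta_t);\,\zeta_t\le t-2]\le C_1Y(t-2).\tag{17}$$
The density of $\xi_t$ is bounded below on $[t-2,t-1]$, uniformly in $t\ge3$. Hence $\int_{t-2}^{t-1}h\le C_2\,m(t)$, and
$$Y(t-1)\le Y(t-2)+e^{2-t}\int_{t-2}^{t-1}h\le(1+C_3e^{-t})\,Y(t-2).$$
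The product of the factors $1+C_3e^{-t}$ over positive integers $t$ converges, so the nondecreasing function $Y$ is bounded. By (17), $m(t)$ stays bounded as $t\to\infty$. This contradicts the hypothesis. $\square$

## Appendix C: Proof of Lemma 6

We use the following estimate [10, Proposition 2.1]. Let $p$ be a real polynomial of degree at most $d$ on $\mathbb R^n$, and let $[p]$ be the sum of the absolute values of its nonconstant coefficients. If $\Omega$ is a convex subset of the unit ball and $f$ is $C^1$ on that ball, then
$$\Big|\int_\Omega e^{ip(x)}f(x)\,dx\Big|\le C_{n,d}\,[p]^{-1/d}\sup_{|x|\le1}\big(|f|+|\nabla f|\big).\tag{18}$$

Take $q(x)=|x|^4+|x|^2$. We claim that $jq+k\,q\circ g$ is nonconstant whenever $g\notin O(n)$ and $(j,k)\in\mathbb Z^2\setminus\{(0,0)\}$. This is clear if $jk=0$. Otherwise, constancy would give $q(Ax+b)=\lambda q(x)+c$ for some constants $\lambda,c$. Compare homogeneous parts.

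- The quartic terms give $A=sU$, with $U\in O(n)$, $s>0$ and $\lambda=s^4$.
- The cubic terms give $|Ax|^2\langle Ax,b\rangle\equiv0$, so $b=0$.
- The quadratic terms give $s^2=\lambda$, so $s=1$.

Thus $g\in O(n)$, which proves the claim.

For each fixed $(j,k)\ne(0,0)$, compactness shows that $[jq+k\,q\circ g]$ is bounded away from zero on $K$. Since $B$ is a difference of two balls, (18) yields
$$\sup_{g\in K}\Big|\int_Be^{2\pi i\omega(jq+k\,q\circ g)}\,d\nu\Big|\longrightarrow0\qquad(\omega\to\infty).\tag{19}$$

Let $\chi$ be the $1$-periodic extension of the indicator of $[0,\alpha]$. Choose real trigonometric polynomials $T_-\le\chi\le T_+$ whose means satisfy $\bar T_->\alpha/2$ and $\bar T_+<\sqrt2\,\alpha$. Define
$$F=\{x\in B:\chi(\omega q(x))=1\}.$$
This set is $O(n)$-invariant. Expanding $T_\pm$ into finitely many exponentials and applying (19), we obtain, as $\omega\to\infty$,
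$$\nu(F)\ge\int_BT_-(\omega q)\,d\nu\longrightarrow\bar T_-\,\nu(B),$$
$$\nu(F\cap g^{-1}F)\le\int_BT_+(\omega q)\,T_+(\omega\,q\circ g)\,d\nu\longrightarrow\bar T_+^{\,2}\,\nu(B).$$
The second convergence is uniform over $g\in K$. Any sufficiently large $\omega$ therefore gives the required set. $\square$
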